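# Rate-Optimal Adaptive Estimation of Higher Order Indices at Lebesgue Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the mass of a small ball around a given point of $\mathbb R^d$ has an expansion in powers of the radius $\delta$. At a Lebesgue point with positive density, the second exponent minus $d$ is the regularity index $\alpha$ of Beirlant, Berlinet and Biau. We estimate all the exponents from an i.i.d. sample, by one procedure that knows neither the number of terms nor the size of the remainder. For $\alpha$, the error is almost surely $\mathrm o(1/\log n)$ as soon as the index exists. It is almost surely $\mathrm O\big((\log\log n/n)^{(\beta-\alpha)/(2\beta+d)}\big)$ when the ratio of ball measures has a finite power expansion with remainder $\mathrm O(\delta^\beta)$, $\beta>\alpha$. When this ratio has an expansion of prescribed order with unknown last exponent $\beta>\alpha$, a second estimator, with a data-driven radius, has a centered normal limit at the rate $n^{(\beta-\alpha)/(2\beta+d)}$. Under the assumption of the central limit theorem of Beirlant, Berlinet and Biau, this is faster than every rate that theorem allows. Lower bounds show that none of our three rates can be improved in the corresponding model.

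*Index Terms* — Lebesgue point, regularity index, small ball probability, adaptive estimation, Prony's method, rate of convergence.

*AMS Classification*: 62G05, 62G20, 62G32.

## 1 Introduction

### 1.1 Motivations

Let $\mu$ be a probability measure on $\mathbb R^d$ and $\lambda$ the Lebesgue measure. Write $B(x,\delta)$ for the open ball of an arbitrary norm, and put $\varphi_\delta(x)=\mu(B(x,\delta))/\lambda(B(x,\delta))$. At a Lebesgue point, $\varphi_\delta(x)$ has a limit $f(x)$ as $\delta\downarrow0$. Berlinet and Levallois [4] showed that the speed of this convergence governs the nearest neighbor density estimator. Beirlant, Berlinet and Biau [3] then considered the model

$$\varphi_\delta(x)=f(x)+C_x\delta^{\alpha_x}+\mathrm o(\delta^{\alpha_x}),\tag{1.1}$$

with $f(x)>0$, $C_x\ne0$ and $\alpha_x>0$. They gave a weakly consistent estimator of the *regularity index* $\alpha_x$, based on $k_n$ neighbors. Their main limit theorem assumes that

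$$\varphi_\delta(x)=f(x)+C_x\delta^{\alpha_x}+D_x\delta^{\beta_x}+\mathrm o(\delta^{\beta_x}),\qquad D_x\neq0,\quad\beta_x>\alpha_x.\tag{1.2}$$

It gives asymptotic normality with normalization $k_n^{1/2}(k_n/n)^{\alpha_x/d}$. This quantity must tend to infinity, while $k_n^{1/2}(k_n/n)^{\beta'/d}$ must tend to zero, where $\beta'=\min(\beta_x,2\alpha_x)$. The admissible $k_n$ therefore depend on the unknown indices, and the rate is always

$$\mathrm o\big(n^{(\beta'-\alpha_x)/(2\beta'+d)}\big).\tag{1.3}$$

Berlinet and Servien [5] later proved weak and strong consistency of an empirical version, without absolute continuity.

In this paper we determine the best possible rates and attain them with data-driven estimators. Put $F(\delta)=\mu(B(x,\delta))$. We say that $\mu$ has an *expansion of order* $m\ge1$ at $x$ if

$$F(\delta)=p(\delta)+R(\delta),\qquad p(\delta)=\sum_{i=0}^mc_i\delta^{s_i},\qquad R(\delta)=\mathrm o(\delta^{s_m}),\tag{1.4}$$

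where $0<s_0<\dots<s_m$ and all the $c_i$ are non-zero. Models (1.1) and (1.2) are the cases $m=1$ and $m=2$, with $s_0=d$, $s_1=d+\alpha_x$ and $s_2=d+\beta_x$. We treat $s_0$ as unknown, so that zeros and poles of the density are allowed, and $\mu$ need not have a density. We estimate every exponent. For $\alpha_x=s_1-d$, when $f(x)>0$, the results are as follows.

- Under (1.1) alone, the error is $\mathrm o(1/\log n)$ almost surely. This is the accuracy needed to substitute an estimate in $n^{2\alpha_x/(2\alpha_x+d)}$, the order of the optimal number of neighbors found in [3].
- If (1.4) holds for some $m$, with $R(\delta)=\mathrm O(\delta^{d+\beta})$ and $d+\beta>s_m$, the *same* estimator has almost sure error $\mathrm O\big((\log\log n/n)^{(\beta-\alpha_x)/(2\beta+d)}\big)$. It uses neither $m$ nor $\beta$.
- Under (1.2), a second estimator has a centered normal limit at the rate $n^{(\beta_x-\alpha_x)/(2\beta_x+d)}$, without knowledge of $\alpha_x$ or $\beta_x$. This is always faster than (1.3), and by a power of $n$ when $\beta_x>2\alpha_x$. The result extends to every prescribed order $m\ge2$.
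- No estimator improves on any of these rates throughout the corresponding model.

The closest results concern heavy tails. For the *leading* exponent of a one-term expansion, Hall and Welsh [12] found the minimax rate, and Carpentier and Kim [6] showed that adaptation costs an iterated logarithm. Zhou [19] builds confidence sets for the leading exponent after removing a prescribed number of further terms. Estimators of the *second* exponent are asymptotically normal under third order conditions, along suitable deterministic thresholds (Gomes, de Haan and Peng [11], Fraga Alves, Gomes and de Haan [10], Deme, Gardes and Girard [7]). A bias-reduced version is given by de Wet, Goegebeur and Munch [18]. For Lévy measures, Aït-Sahalia and Jacod [1] and Mies [16] estimate a given number of successive exponents. We know of no earlier optimal rates for the exponents beyond the first in (1.4), and of no procedure that attains them with $m$ unknown.

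Several of our tools are classical. Annihilating a power sum by a polynomial in a shift is Prony's method (see Batenkov and Yomdin [2]). Ratios of differences go back to Pickands [17]. The choice of the largest acceptable scale follows Lepski [14] and Drees and Kaufmann [8], and the estimation of an optimal threshold by substitution follows Hall and Welsh [13]. The main new ingredient is Proposition 2.1, a stability estimate whose constant does not depend on the number of fitted terms.

Section 2 contains the estimators and their asymptotic properties, Section 3 the lower bounds, and Section 4 the proofs of two technical results. The study is asymptotic. We do not optimize constants or address the cost of computing the estimators.

### 1.2 Examples

In these examples $d=1$ and $x=0$. The first two come from [3].

• For the Laplace density, $F(\delta)=1-e^{-\delta}$ has expansions of all orders, and (1.3) is $\mathrm o(n^{1/5})$. Our first estimator has almost sure error $\mathrm O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$. The second, used with order $m$, is asymptotically normal at the rate $n^{(m-1)/(2m+1)}$.

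• The density $f_3$ of [3] has a discontinuity of the second kind, and $F(\delta)$ is proportional to $2\delta+\frac23\delta^{3/2}+\delta^2\sin(1/\delta)$ near $0$. Condition (1.2) fails, so [3] gives only consistency. Our almost sure error is $\mathrm O((\log\log n/n)^{1/6})$.

• Let $f(t)=a_0+a_1|t|^{1/2}+a_2t^2+\mathrm o(t^2)$, with non-zero coefficients. The rate in the central limit theorem improves from $\mathrm o(n^{1/6})$ to $n^{3/10}$.

### 1.3 Application to heavy tails

Let $Y>0$ satisfy $\mathbf P(Y>y)=\sum_{i=0}^mc_iy^{-s_i}+\mathrm o(y^{-s_m})$ as $y\to\infty$. The law of $1/Y$ then satisfies (1.4) at $0$. Our estimators thus apply to the tail index $1/s_0$, to the second order parameter $1-s_1/s_0$, and to their analogues of higher order.

## 2 Estimation of the regularity indices

### 2.1 Definition of the estimators

Let $X_1,X_2,\dots$ be independent with law $\mu$, and let $F_n(\delta)$ be the proportion of $X_1,\dots,X_n$ lying in $B(x,\delta)$. We write $L=\log n$ and $\ell=\log\log n$, with $n\ge16$.

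For a polynomial $Q(z)=\sum_kQ_kz^k$ and a function $G$, set $Q[G](h)=\sum_kQ_kG(2^{-k}h)$. Then

$$Q[G](h)=Q(2^{-s})h^s\quad\text{when }G(\delta)=\delta^s,\tag{2.1}$$

so a root at $2^{-s}$ removes the power $\delta^s$. If $Q$ is monic of degree $k$ with all its roots in $[0,1]$, then $|Q|\le1$ on $[0,1]$ and $\sum_i|Q_i|\le2^k$. We use these bounds without further mention.

**A pilot fit.** Let $\mathcal P_n$ be the set of sums $q(\delta)=\sum_{i=0}^M\gamma_i\delta^{t_i}$, with any $M\geq0$, such that

$$L^{-1}\le|\gamma_i|\le L,\qquad0<t_i\le L,\qquad t_{i+1}-t_i\ge L^{-1/2}.$$

Let $\mathcal D_n=\{2^{-k}:k\in\mathbb Z,\ 0\le k\le L^2\}$. We say that $q$ *fits up to* $h\in\mathcal D_n$ if

$$q(\delta)\ge0\quad\text{and}\quad\Big|\sqrt{F_n(\delta)}-\sqrt{q(\delta)}\Big|\le6\sqrt{\ell/n}\quad\text{for all }\delta\in\mathcal D_n,\ \delta\le h.$$

Choose $\hat q\in\mathcal P_n$ that fits up to the largest possible $h$, and let $\hat s_0<\hat s_1<\cdots$ be its exponents. The choice is made as a function of the counts $nF_n(\delta)$, $\delta\in\mathcal D_n$. These take finitely many values, so $\hat q$ is measurable.

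**The adaptive estimator.** To protect the pilot against slowly decreasing remainders, we compare it with a slope computed between two distant scales. Put

$$\hat U_j(z)=\prod_{i<j}(z-2^{-\hat s_i}),\qquad k_j=\Big\lceil\frac{\log_2n}{8\hat s_j}\Big\rceil,\qquad\check s_j=\frac1{k_j}\log_2\bigg|\frac{\hat U_j[F_n](2^{-k_j})}{\hat U_j[F_n](4^{-k_j})}\bigg|.$$

Our first estimator is

$$\tilde s_j=\text{the point of }\big[\check s_j-e^{-\sqrt L},\ \check s_j+e^{-\sqrt L}\big]\text{ nearest to }\hat s_j.\tag{2.2}$$

**The asymptotically normal estimator.** Given integers $1\le j<m$ and a constant $A>0$, put

$$\tilde Q(z)=\prod_{0\le i\le m,\ i\ne j}(z-2^{-\tilde s_i})^2,\qquad\hat h=An^{-1/(2\tilde s_m-\tilde s_0)},$$

and

$$s_j^*=-\log_2\bigg|\frac{\tilde Q[F_n](\hat h/2)}{\tilde Q[F_n](\hat h)}\bigg|.\tag{2.3}$$

An estimator whose formula is meaningless is set equal to $1$. The proofs show that this convention has no asymptotic effect. In model (1.1), $\alpha_x$ is estimated by $\tilde s_1-d$, and in model (1.2) also by $s_1^*-d$.

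### 2.2 Asymptotic results

For $\Gamma\ge1$, let $\mathcal A(m,\Gamma)$ be the set of sums $p$ as in (1.4) with

$$\Gamma^{-1}\le|c_i|\le\Gamma,\quad c_0>0,\qquad\Gamma^{-1}\le s_i\le\Gamma,\qquad s_{i+1}-s_i\ge\Gamma^{-1}.$$

Let $\mathcal C(m,b,\Gamma)$ be the set of measures satisfying (1.4) with $p\in\mathcal A(m,\Gamma)$, $s_m+\Gamma^{-1}\le b\le\Gamma$, and $|R(\delta)|\le\Gamma\delta^b$ for $\delta\le\Gamma^{-1}$. The critical radius and the associated rate are

$$u_n(b)=(\ell/n)^{1/(2b-s_0)},\qquad r_{n,j}(b)=u_n(b)^{b-s_j}.$$

**Theorem 2.1** *Assume that $\mu$ has an expansion of order $m$ at $x$, and let $0\le j\le m$.*

*(i) We have $(\log n)(\tilde s_j-s_j)\to0$ almost surely.*

*(ii) If moreover $R(\delta)=\mathrm O(\delta^b)$ for some $b>s_m$, then $\tilde s_j-s_j=\mathrm O(r_{n,j}(b))$ almost surely. More precisely, there is a constant $K=K(m,\Gamma)$ such that*

$$\lim_{N\to\infty}\ \sup_b\ \sup_{\mu\in\mathcal C(m,b,\Gamma)}\mathbf P\big(|\tilde s_j-s_j|>Kr_{n,j}(b)\text{ for some }n\ge N\big)=0.$$

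**Remark 1** Since $\tilde s_j$ does not depend on $m$ or $b$, the theorem applies to all the expansions of $\mu$ at once. If there are expansions of all orders with $s_m\to\infty$, the error is almost surely $\mathrm O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.

The proof rests on two propositions, established in Section 4.

**Proposition 2.1** *There are positive constants $\xi,K,n_0$, depending only on $m$ and $\Gamma$, with the following property. Let $n\ge n_0$, $p\in\mathcal A(m,\Gamma)$ and $q=\sum_{i=0}^M\gamma_i\delta^{t_i}\in\mathcal P_n$. Let $0<h\le n^{-1/\Gamma}$ and $0<\varepsilon\le\xi h^{s_m}$, and assume that*

$$|q(2^{-k}h)-p(2^{-k}h)|\le\varepsilon,\qquad0\le k\le2m+2.$$

*Then $M\ge m$ and, for $0\le j\le m$:*

*(a) $|t_j-s_j|\le K\ell/L$;*

*(b) $|t_j-s_j|\le K\varepsilon h^{-s_j}$, provided that $j<m$ or $\varepsilon\le h^{s_m+1/\Gamma}$.*

**Proposition 2.2** *Let $E_n$ be the event that $|\sqrt{F_n(\delta)}-\sqrt{F(\delta)}|\le5\sqrt{\ell/n}$ for all $\delta\in\mathcal D_n$. Then $\sup_\mu\mathbf P(\bigcup_{n\ge N}E_n^c)\to0$ as $N\to\infty$.*

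**Proof of Theorem 2.1** By Proposition 2.2, it suffices to bound the error on $E_n$ for large $n$. We treat both parts together. In case (i), we put $b=s_m$ and fix $\Gamma$ such that $p\in\mathcal A(m,\Gamma)$. Constants, and the meaning of "large $n$", may depend on $\mu$ in case (i). In case (ii) they depend only on $m$ and $\Gamma$.

*Step 1: the pilot.* Let $h$ be the largest integer power of $2$ not exceeding $a\,u_n(b)$, where $a>0$ is a constant chosen below. For large $n$, we have $p\in\mathcal P_n$, $h\le n^{-1/(3\Gamma)}$, and $2^{-k}h\in\mathcal D_n$ for $0\le k\le2m+2$. Moreover, $F(\delta)$ and $p(\delta)$ lie between $c_0\delta^{s_0}/2$ and $2c_0\delta^{s_0}$ for $\delta\le h$. Since $\sqrt{\ell/n}=u_n(b)^{b-s_0/2}$, we get for such $\delta$

$$\Big|\sqrt{p(\delta)}-\sqrt{F(\delta)}\Big|\le\frac{|R(\delta)|}{\sqrt{F(\delta)}}\le\sqrt{2/c_0}\ a^{b-s_0/2}\Big(\sup_{t\le h}\frac{|R(t)|}{t^b}\Big)\sqrt{\ell/n}.$$

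In case (ii), choose $a$ so small that the right side is at most $\sqrt{\ell/n}$. In case (i), this holds for any fixed $a$ when $n$ is large. On $E_n$, the sum $p$ then fits up to $h$, and hence so does $\hat q$.

As $\ell/n=\mathrm o(h^{s_0})$, it follows that, at the points $2^{-k}h$ with $0\le k\le2m+2$,

$$|\hat q-p|\le12\sqrt{\ell/n}\,\big(2\sqrt p+12\sqrt{\ell/n}\big)\le C_0\sqrt{h^{s_0}\ell/n}\le\varepsilon:=C_0(2/a)^{b-s_0/2}h^b,$$

where $C_0$ depends only on $\Gamma$. We apply Proposition 2.1 with $3\Gamma$ in place of $\Gamma$. In case (i), we choose $a$ so large that $\varepsilon\le\xi h^{s_m}$. In case (ii), both this inequality and $\varepsilon\le h^{s_m+1/(3\Gamma)}$ hold for large $n$. We obtain

$$|\hat s_j-s_j|\le C\min\big(\ell/L,\ r_{n,j}(b)\big),\qquad0\le j\le m.\tag{2.4}$$

When $j=m$ in case (i), we have $r_{n,j}(b)=1$ and only part (a) is used.

*Step 2: the slope.* Write $z_i=2^{-s_i}$, $u=u_n(s_j)$ and $\omega(h)=\sup_{\delta\le h}|R(\delta)|\delta^{-s_m}$. Let $h$ now be either $2^{-k_j}$ or $4^{-k_j}$. Below, $\kappa$ is a positive constant that may decrease from line to line. By (2.4) and the inequality $u\le(\ell/n)^{1/(2s_j)}$, we have

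$$k_j\asymp L,\qquad h\le n^{-\kappa},\qquad u/h\le n^{-\kappa}.$$

Expand $\hat U_j[F_n](h)$ by (1.4) and (2.1). The term of index $j$ is $c_j\hat U_j(z_j)h^{s_j}$, and $|c_j\hat U_j(z_j)|$ is bounded away from zero. There are three other contributions.

- For $i<j$, the exponent $(b-s_i)/(2b-s_0)$ increases with $b$. Thus (2.4) gives $|\hat U_j(z_i)|\le|\hat s_i-s_i|\le Cu^{s_j-s_i}$, and the term of index $i$ is at most $Ch^{s_j}(u/h)^{s_j-s_i}$.
- The terms of index $i>j$ and the remainder contribute at most $Ch^{s_j}(h^{1/\Gamma}+\omega(h))$.
- All the radii involved belong to $\mathcal D_n$, and $\ell/n\le h^{s_0}$. So on $E_n$ the sampling error is at most $C\sqrt{h^{s_0}\ell/n}=Ch^{s_j}(u/h)^{s_j-s_0/2}$.

For both values of $h$, therefore,

$$\hat U_j[F_n](h)=c_j\hat U_j(z_j)h^{s_j}\big\{1+\mathrm O\big(n^{-\kappa}+\omega(n^{-\kappa})\big)\big\}.$$

Taking the ratio yields

$$|\check s_j-s_j|\le C\big(n^{-\kappa}+\omega(n^{-\kappa})\big)/L.\tag{2.5}$$

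*Step 3: conclusion.* Part (i) follows from (2.5) and $|\tilde s_j-\check s_j|\le e^{-\sqrt L}$. In case (ii), (2.4) and (2.5) show that $\hat s_j$ and $\check s_j$ are both within $n^{-\kappa}$ of $s_j$. Hence $\tilde s_j=\hat s_j$ for large $n$, and (2.4) is the desired bound. ■

We next consider the limit law of $s_j^*$. With $z_i=2^{-s_i}$, define

$$Q(z)=\prod_{0\le i\le m,\ i\ne j}(z-z_i)^2,\qquad(z-z_j)Q(z)=\sum_kP_kz^k,\qquad v=\sum_{k,l}P_kP_l\,2^{-s_0\max(k,l)}.$$

Let $\tilde v$ be obtained from $v$ by replacing each $s_i$ with $\tilde s_i$.

**Theorem 2.2** *Assume that $\mu$ has an expansion of order $m\ge2$ at $x$. Let $1\le j<m$ and $A>0$. Then*

$$n^{(s_m-s_j)/(2s_m-s_0)}(s_j^*-s_j)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),\qquad\sigma^2=\frac{c_0\,v\,A^{s_0-2s_j}}{\big(c_jz_jQ(z_j)\log2\big)^2}>0.$$

*Moreover,*

$$\frac{\sqrt n\ \big|\tilde Q[F_n](\hat h/2)\big|\log2}{\sqrt{\tilde vF_n(\hat h)}}\,(s_j^*-s_j)\xrightarrow{\mathcal D}\mathcal N(0,1).$$

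**Proof of Theorem 2.2** Put $h_n=An^{-1/(2s_m-s_0)}$, $a_n=c_0h_n^{s_0}$ and $\tilde P(z)=(z-z_j)\tilde Q(z)$. Note that $\sqrt{a_n/n}$ is a constant multiple of $h_n^{s_m}$. By Theorem 2.1 (i), almost surely $\hat h/h_n\to1$ and the coefficients of $\tilde P$ converge to the $P_k$.

*The bias.* Apply Theorem 2.1 (ii) with order $m-1$ and $b=s_m$. For $i<m$, it gives $\tilde s_i-s_i=\mathrm O(\sqrt\ell\,h_n^{s_m-s_i})$ almost surely. The roots of $\tilde Q$ are double, so for $i<m$, $i\ne j$,

$$|\tilde Q(z_i)|\,\hat h^{s_i}=\mathrm O(\ell\,h_n^{2s_m-s_i})=\mathrm o(h_n^{s_m}).$$

For $i=m$, the same quantity is $\mathrm o(h_n^{s_m})$ because $\tilde s_m\to s_m$. The remainder $R$ also contributes $\mathrm o(h_n^{s_m})$. Thus, almost surely,

$$\tilde P[F](\hat h)=\mathrm o(h_n^{s_m}),\qquad\tilde Q[F](\hat h)=c_jQ(z_j)h_n^{s_j}(1+\mathrm o(1)).\tag{2.6}$$

*The fluctuation.* Represent the distances $\|X_i-x\|$ as quantile transforms of independent uniform variables, with empirical distribution function $\mathbb U_n$. Almost surely, $|F_n(\delta)-\mathbb U_n(F(\delta))|\le1/n$ for all $\delta$. The sequence $a_n$ is a constant multiple of $n^{-\gamma}$ with $0<\gamma<1$. The tail empirical process

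$$\sqrt{n/a_n}\,\big(\mathbb U_n(a_nt)-a_nt\big),\qquad0\le t\le2,$$

therefore converges in distribution to a standard Wiener process $W$ (Mason [15]). The limit has continuous paths, and $F(2^{-k}\hat h)/a_n\to2^{-ks_0}$ almost surely. Hence, jointly for finitely many $k\geq0$,

$$\sqrt{n/a_n}\,(F_n-F)(2^{-k}\hat h)\xrightarrow{\mathcal D}W(2^{-ks_0}).$$

Together with (2.6), this gives

$$\sqrt{n/a_n}\,\tilde P[F_n](\hat h)\xrightarrow{\mathcal D}\sum_kP_kW(2^{-ks_0})\sim\mathcal N(0,v),\qquad\frac{\tilde Q[F_n](\hat h)}{c_jQ(z_j)h_n^{s_j}}\xrightarrow{\mathbf P}1.$$

Here $v>0$, since the Wiener covariance at distinct positive times is positive definite. Now

$$\frac{\tilde Q[F_n](\hat h/2)}{\tilde Q[F_n](\hat h)}-z_j=\frac{\tilde P[F_n](\hat h)}{\tilde Q[F_n](\hat h)},$$

and the first assertion follows by the delta method applied to $-\log_2|z|$. The second follows from it, because $\tilde v\to v$, $F_n(\hat h)/a_n\to1$ and $\tilde Q[F_n](\hat h/2)/h_n^{s_j}\to c_jz_jQ(z_j)$ in probability. ■

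**Remark 2** With $m=2$, $j=1$ and $s_0=d$, the assumption on $F$ is exactly (1.2), and the studentized statement gives asymptotic confidence intervals for $\alpha_x$. Like the theorem of [3], this is a result for each fixed $\mu$. The limiting variance can be made arbitrarily small by increasing $A$. Theorem 3.1 (ii) shows that no estimator can make the normalized error vanish for all $\mu$.

## 3 Optimality of the rates

### 3.1 A family of perturbations

Fix $1\le j\le m$ and any sum $p$ as in (1.4) with $c_0>0$. We freeze all its parameters except $(c_j,s_j)$. This pair varies in a compact rectangle $J$ centered at its initial value, small enough that $c_j\ne0$ and that the exponents remain strictly ordered. The number $b$ is either equal to $s_m$, or is fixed and larger than $s_m$ throughout $J$.

Call $\theta=(c_j,s_j,\eta)$ *admissible* if $(c_j,s_j)\in J$ and $\eta:(0,\delta_0]\to[-1,1]$ is Borel. Put

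$$g_\theta(\delta)=p'(\delta)+\delta^{b-1}\eta(\delta),\qquad0<\delta\le\delta_0.$$

We take $\delta_0\le1/e$ so small that always $g_\theta(\delta)\ge c_0s_0\delta^{s_0-1}/2$ and $\int_0^{\delta_0}g_\theta\le1$.

Let $\mu_\theta$ be the following law of $X$. The distance $\|X-x\|$ has density $g_\theta$ on $(0,\delta_0]$, and its remaining mass is uniform on $(\delta_0,2\delta_0)$. The direction of $X-x$ is independent of the distance and is distributed as that of a uniform point of the unit ball. Then $\mu_\theta$ is absolutely continuous, and its remainder is $R(\delta)=\int_0^\delta t^{b-1}\eta(t)\,dt$. If $s_0=d$, then $x$ is a Lebesgue point with $f(x)>0$.

Following Hall and Welsh [12], we change an exponent below a radius $h$. Let $0<h\le\delta_0$ and $0<\Delta\le1/\log(1/h)$, and put

$$H(\delta)=\frac{d}{d\delta}\Big[c_j\delta^{s_j}\big((\delta/h)^\Delta-1\big)\Big].$$

The *$(h,\Delta)$-perturbation* of $\theta$ is $\bar\theta=(c_jh^{-\Delta},s_j+\Delta,\bar\eta)$, where

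$$\bar\eta(\delta)=\delta^{b-\bar b}\eta(\delta)-\zeta(\delta),\qquad\zeta(\delta)=\delta^{1-\bar b}H(\delta)\mathbf 1_{\{\delta>h\}}.$$

Here $\bar b=b$, except when $j=m$ and $b=s_m$, in which case $\bar b=b+\Delta$.

**Proposition 3.1** *There is a constant $C$ with the following properties.*

*(a) If $b>s_j$, then $|\zeta(\delta)|\le C\Delta\min\big(h^{s_j-b},\ \delta^{s_j-b}\log(1/h)\big)$. If $b=s_j$, then $|\zeta|\le C\Delta\log(1/h)$.*

*(b) If $\theta$ and $\bar\theta$ are admissible, every event $G$ determined by $X_1,\dots,X_n$ satisfies*

$$\mathbf P_{\bar\theta}(G)^2\le\mathbf P_\theta(G)\exp\big(Cn\Delta^2h^{2s_j-s_0}\big).$$

*The constant is uniform over $J$, and over fixed values of $b$ bounded away from $s_m$.*

**Proof of Proposition 3.1** For $\delta\le1$ we have $(\delta/h)^\Delta\le e$, so that

$$|H(\delta)|\le C\Delta\,\delta^{s_j-1}\big(1+|\log(\delta/h)|\big).$$

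This gives (a), since $t^{s_j-b}(1+\log t)$ is bounded on $[1,\infty)$ when $b>s_j$. Next, $g_{\bar\theta}=g_\theta+H\mathbf 1_{(0,h]}$ and $\int_0^hH=0$. The chi-square divergence of $\mu_{\bar\theta}$ from $\mu_\theta$ is therefore

$$\int_0^h\frac{H^2}{g_\theta}\le C\Delta^2\int_0^h\delta^{2s_j-s_0-1}\big(1+\log(h/\delta)\big)^2d\delta\le C'\Delta^2h^{2s_j-s_0}.$$

Part (b) follows from the Cauchy–Schwarz inequality applied to the likelihood ratio of the sample. ■

### 3.2 Lower bounds

We use two complete metric spaces of admissible parameters, each with the Euclidean distance on $J$:

- $\Theta_0$, where $b=s_m$ and $\eta(\delta)\to0$ as $\delta\downarrow0$, with the uniform distance on $\eta$;
- $\Theta_b$, where $b>s_m$ is fixed, with the $L^1$ distance on $\eta$.

The measures indexed by $\Theta_0$ satisfy (1.4). Those indexed by $\Theta_b$ satisfy in addition $R(\delta)=\mathrm O(\delta^b)$. In the first three statements below, the unfavorable measure does not depend on $n$.

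**Theorem 3.1** *Let $1\le j\le m$, and let $T_n=T_n(X_1,\dots,X_n)$ be any sequence of estimators.*

*(i) Let $j=m$, and let $\varepsilon_n>0$ tend to $0$. For some $\theta\in\Theta_0$, $T_n-s_m$ is not $\mathrm O_{\mathbf P}(\varepsilon_n/\log n)$.*

*(ii) Let $j<m$. For some $\theta\in\Theta_0$, $n^{(s_m-s_j)/(2s_m-s_0)}(T_n-s_j)$ does not tend to $0$ in probability.*

*(iii) Let $b>s_m$ on $J$. There is $\kappa>0$, independent of $(T_n)$, such that for some $\theta\in\Theta_b$,*

$$\limsup_{n\to\infty}\frac{|T_n-s_j|}{r_{n,j}(b)}\ge\kappa\quad\text{almost surely.}$$

*(iv) Let $b_2>b_1>s_m$ on $J$. There are $\kappa>0$ and $\Gamma$, independent of $(T_n)$, such that*

$$\sup_{b_1\le b\le b_2}\ \sup_{\mu_\theta\in\mathcal C(m,b,\Gamma)}\mathbf P_\theta\big(|T_n-s_j|>\kappa\,r_{n,j}(b)\big)\to1.$$

**Remark 3** For $j\geq1$, part (iii) shows that the almost sure rate of Theorem 2.1 (ii) is optimal even when $m$ and $b$ are known. Part (iv) shows that its uniform version is optimal in probability when $b$ is unknown. The argument for (iii) is in the spirit of Farrell [9]. That for (iv) adapts the use of many scales by Carpentier and Kim [6].

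**Proof of Theorem 3.1** On both spaces, $\theta\mapsto\mu_\theta$ is continuous in total variation. Let $\psi_n(\theta)$ be continuous in $\theta$, let $I$ be a set of integers, and let $a>0$. Then

$$\big\{\theta:\ \mathbf P_\theta\big(|T_n-s_j|\le\psi_n(\theta)\text{ for all }n\in I\big)\ge a\big\}\quad\text{is closed.}\tag{3.1}$$

Indeed, at a limit point of this set the inequality holds for every finite subset of $I$, with $\psi_n+\varepsilon$ in place of $\psi_n$. We then let $\varepsilon$ decrease to $0$ and the subset increase to $I$.

Call $\theta$ *regular* if $(c_j,s_j)$ is interior to $J$, $\sup|\eta|<1$, and $\eta$ vanishes near $0$. Regular points are dense in both spaces. By Baire's theorem, if countably many closed sets cover either space, one of them contains a ball centered at a regular point.

*Parts (i) and (ii).* Put $\psi_n=\sqrt{\varepsilon_n}/\log n$ in (i), and $\psi_n=n^{-(s_m-s_j)/(2s_m-s_0)}$ in (ii). If the assertion fails, then $T_n-s_j=\mathrm o_{\mathbf P}(\psi_n)$ for every $\theta\in\Theta_0$. The closed sets

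$$\mathcal F_N=\bigcap_{n\ge N}\big\{\theta:\mathbf P_\theta\big(|T_n-s_j|\le\psi_n(\theta)\big)\ge1/2\big\}$$

then cover $\Theta_0$. So some $\mathcal F_N$ contains a ball centered at a regular $\theta$. From here on, $s_j$ refers to this $\theta$.

Let $\theta_n$ be its $(h,\Delta)$-perturbation with $\Delta=3\psi_n(\theta)$. We take $h=n^{-1/s_0}$ in (i), and $h=An^{-1/(2s_m-s_0)}$ in (ii). Since $\Delta\log n\to0$, the first two coordinates of $\theta_n$ converge to those of $\theta$, and $\psi_n(\theta_n)/\psi_n(\theta)\to1$.

In (i), $\delta^{-\Delta}\eta(\delta)\to\eta(\delta)$ uniformly because $\eta$ vanishes near $0$, and $\sup|\zeta|\to0$ by Proposition 3.1 (a). In (ii), $\sup|\zeta|\le3CA^{s_j-s_m}$, which is as small as we please for $A$ large. In both cases, $\theta_n$ is admissible and belongs to $\mathcal F_N$ for large $n$.

The event $G_n=\{T_n-s_j\ge\psi_n(\theta)\}$ thus satisfies $\mathbf P_{\theta_n}(G_n)\ge1/2$ for large $n$, while $\mathbf P_\theta(G_n)\to0$. But $n\Delta^2h^{2s_j-s_0}$ is bounded, which contradicts Proposition 3.1 (b).

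*Part (iii).* With $C$ as in Proposition 3.1, choose $\kappa$ such that

$$4C\kappa\le1\quad\text{and}\quad16C\kappa^2\le1/2.\tag{3.2}$$

If the assertion fails, the closed sets

$$\mathcal F_N=\big\{\theta:\mathbf P_\theta\big(|T_n-s_j|\le\kappa r_{n,j}(b)\text{ for all }n\ge N\big)\ge1/N\big\}$$

cover $\Theta_b$. Again one of them contains a ball centered at a regular $\theta$, to which $s_j$ now refers.

Put $n_k=\tau^k$, $h_k=u_{n_k}(b)$ and $\rho_k=h_k^{b-s_j}$. The integer $\tau$ is chosen so that $\rho_{k+1}\le\rho_k/4$ for large $k$. Let $\theta_k$ be the $(h_k,\Delta_k)$-perturbation of $\theta$ with $\Delta_k=4\kappa\rho_k$.

By Proposition 3.1 (a) and (3.2), the corresponding functions $\zeta$ are bounded by $1$ and tend to $0$ uniformly away from the origin. As $\theta$ is regular, $\theta_k$ is admissible for large $k$ and converges to $\theta$ in $\Theta_b$. Choose $k_0$ such that $n_{k_0}\ge N$ and, for all $k\ge k_0$, we have $\theta_k\in\mathcal F_N$, $\rho_{k+1}\le\rho_k/4$ and $h_k^{-\Delta_k}\le5/4$.

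For $k_0\le l\le k$, the rate $r_{n_l,j}(b)$ computed under $\theta_k$ is $\rho_lh_l^{-\Delta_k}\le5\rho_l/4$. Hence the event

$$G_k=\big\{|T_{n_l}-s_j-\Delta_k|\le5\kappa\rho_l/4\ \text{ for }k_0\le l\le k\big\}$$

has $\mathbf P_{\theta_k}(G_k)\ge1/N$. These events are disjoint: for $l<k$, we have $T_{n_l}-s_j\ge11\kappa\rho_l/4$ on $G_l$, and $T_{n_l}-s_j\le9\kappa\rho_l/4$ on $G_k$.

The event $G_k$ is determined by the first $n_k$ observations, and $n_k\Delta_k^2h_k^{2s_j-s_0}=16\kappa^2\log\log n_k$. Proposition 3.1 (b) and (3.2) give

$$\mathbf P_\theta(G_k)\ge N^{-2}(k\log\tau)^{-1/2}.$$

The sum of these probabilities diverges, which is impossible for disjoint events.

*Part (iv).* Let $\theta=(c_j,s_j,0)$, where $(c_j,s_j)$ is the center of $J$. The measure $\mu_\theta$ does not depend on $b$. Take $\kappa$ as in (3.2), and $\tau$ such that $\tau^{s_j-s_0/2}\ge4$.

The interval $[u_n(b_1),u_n(b_2)]$ contains $\nu\ge cL$ integer powers $h_1,\dots,h_\nu$ of $\tau$, for some $c>0$ and all large $n$. Write $h_k=u_n(b^{(k)})$ with $b^{(k)}\in[b_1,b_2]$, and set

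$$\Delta_k=4\kappa h_k^{b^{(k)}-s_j}=4\kappa\sqrt{\ell/n}\ h_k^{s_0/2-s_j}.$$

Any two of these numbers differ by a factor of at least $4$, and $L\max_k\Delta_k\to0$.

Let $\theta_k$ be the $(h_k,\Delta_k)$-perturbation of $\theta$, with remainder exponent $b^{(k)}$. For large $n$, it is admissible by Proposition 3.1 (a), and $\mu_{\theta_k}\in\mathcal C(m,b^{(k)},\Gamma)$ for a fixed $\Gamma$. Under $\theta_k$, we have $\kappa r_{n,j}(b^{(k)})=\Delta_kh_k^{-\Delta_k}/4\le\Delta_k/2$.

The events $G_k=\{|T_n-s_j-\Delta_k|\le\Delta_k/2\}$ are disjoint, so one of them has $\mathbf P_\theta(G_k)\le1/\nu$. For this $k$, Proposition 3.1 (b) yields $\mathbf P_{\theta_k}(G_k)^2\le L^{1/2}/\nu\to0$. ■

## 4 Some proofs

**Proof of Proposition 2.1** Throughout, $c$ and $C$ are positive constants depending only on $m$ and $\Gamma$, and $n$ is large. Put

$$z_i=2^{-s_i},\qquad w_i=2^{-t_i},\qquad a_i=c_ih^{s_i},\qquad e_i=\gamma_ih^{t_i}.$$

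Since $h^{1/\sqrt L}\le e^{-\sqrt L/\Gamma}\le1/2$, the constraints defining $\mathcal P_n$ give

$$\sum_{l>i}|e_l|\le\vartheta_n|e_i|,\qquad\vartheta_n=2L^2e^{-\sqrt L/\Gamma}.\tag{4.1}$$

The number $\vartheta_n$ is smaller than any fixed power of $1/L$ for large $n$, and it does not depend on $M$.

*Step 1: matching the exponents.* We prove by induction on $j\le m$ that $M\ge j$ and $|t_j-s_j|\le C\ell/L$. Let $0\le j\le m+1$, and assume these statements for all indices $i<j$. Put

$$U_j(z)=\prod_{i<j}(z-z_i)(z-w_i).$$

Its degree is at most $2m+2$. Applying it to $q-p$ and using (2.1), we get

$$\bigg|\sum_{l=j}^Me_lU_j(w_l)-\sum_{l=j}^ma_lU_j(z_l)\bigg|\le2^{2m+2}\varepsilon.\tag{4.2}$$

Suppose that $M\ge j$. For $i<j$, we have $t_j-t_i\ge L^{-1/2}$. Since $\ell/L=\mathrm o(L^{-1/2})$, we also have $t_j-s_i\ge L^{-1/2}/2$. The numbers $z_i$ and $w_i$, $i<j$, are bounded away from zero, so $|U_j(w_j)|\ge cL^{-j}$. In view of (4.1),

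$$cL^{-j}|e_j|\le\bigg|\sum_{l=j}^Me_lU_j(w_l)\bigg|\le2|e_j|.\tag{4.3}$$

Now let $j\le m$. By the induction hypothesis and the separation of the $s_i$, we have $|U_j(z_j)|\ge c$. Also $|a_l|\le\Gamma h^{s_j+1/\Gamma}$ for $l>j$. The second sum in (4.2) therefore has modulus between $ch^{s_j}$ and $Ch^{s_j}$. If $\xi$ is small enough, the same holds for the first sum, with other constants. In particular that sum is not empty, so $M\ge j$.

From (4.3) and $L^{-1}\le|\gamma_j|\le L$, we deduce

$$cL^{-1}\le h^{t_j-s_j}\le CL^{j+1}.$$

As $\log(1/h)\ge L/\Gamma$, this gives $|t_j-s_j|\le C\ell/L$. The induction is complete, and (a) is proved.

*Step 2: the additional terms.* Suppose that $M\ge m+1$. For $j=m+1$, the second sum in (4.2) is empty. Thus (4.3) and (4.1) give

$$|e_{m+1}|\le CL^{m+1}\varepsilon,\qquad\sum_{l>m+1}|e_l|\le\varepsilon.\tag{4.4}$$

If $\varepsilon\le h^{s_m+1/\Gamma}$, the first inequality and $|\gamma_{m+1}|\ge L^{-1}$ imply

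$$t_{m+1}\ge s_m+1/\Gamma-C\ell/L\ge s_m+1/(2\Gamma).\tag{4.5}$$

*Step 3: isolating one exponent.* Fix $j\le m$ and put

$$V(z)=(z-w_{m+1})\prod_{0\le i\le m,\ i\ne j}(z-z_i)(z-w_i),$$

where the first factor is omitted if $M=m$. The polynomial $(z-w_j)V(z)$ has degree at most $2m+2$. It removes every term of $p$ except the one of index $j$, and every term of $q$ of index at most $m+1$. Applying it to $q-p$ and using (4.4), we obtain

$$|a_j|\,|z_j-w_j|\,|V(z_j)|\le C\varepsilon.$$

By (a), the factors of $V(z_j)$ with $i\le m$ are bounded away from zero. So is the factor $z_j-w_{m+1}$, when it is present. For $j<m$ this holds because $t_{m+1}>t_m\ge s_j+1/(2\Gamma)$, and for $j=m$ it follows from (4.5) under the condition in (b). Hence $|z_j-w_j|\le C\varepsilon h^{-s_j}$. Since $s_j$ and $t_j$ are bounded, (b) follows. ■

**Proof of Proposition 2.2** We use Bernstein's inequality in its maximal form, which follows from Doob's inequality. For every $\delta$, every integer $N$ and every $y>0$,

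$$\mathbf P\Big(\max_{n\le N}n|F_n(\delta)-F(\delta)|>\sqrt{2NF(\delta)y}+2y/3\Big)\le2e^{-y}.$$

Take $N=2^r$, $y=4\log r$ and $\delta=2^{-k}$ with $0\le k\le r^2$. These radii include $\mathcal D_n$ for all $n\le2^r$. The probability that at least one of the bounds fails is at most $2(r^2+1)r^{-4}$, which is summable and does not depend on $\mu$.

Let $r$ be large and $2^{r-1}<n\le2^r$, so that $\log r\le1.05\,\ell$. Outside the exceptional event, we have on $\mathcal D_n$

$$n|F_n-F|\le\sqrt{17nF\ell}+3\ell.$$

If $nF\ge16\ell$, then

$$\big|\sqrt{nF_n}-\sqrt{nF}\big|\le\frac{n|F_n-F|}{\sqrt{nF}}\le\big(\sqrt{17}+3/4\big)\sqrt\ell\le5\sqrt\ell.$$

Otherwise,

$$\big|\sqrt{nF_n}-\sqrt{nF}\big|\le\sqrt{n|F_n-F|}\le\sqrt{(4\sqrt{17}+3)\ell}\le5\sqrt\ell.$$

Thus $E_n$ holds for all $n$ in the block, and summing over $r$ ends the proof. ■
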